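# Non-Negative Column Subset Selection with an Additive $\ell_1$ Guarantee for Every Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a non-negative matrix $B$, under $\ell_1$ error, from non-negative combinations of a few columns of a non-negative matrix $A$. Bhaskara and Lattanzi showed that if $k$ columns achieve total error $\epsilon\|B\|_1$, then one can efficiently find $O(k\log(1/\delta)/\delta^2)$ columns with total error $O(\sqrt{\epsilon+\delta})\|B\|_1$. We give a guarantee for each column separately, with no dependence on the dimensions or conditioning of the matrices. Given tolerances $\epsilon_i$ such that some $k$ columns reconstruct each $B_i$ within $\epsilon_i\|B_i\|_1$, our randomized polynomial-time algorithm finds $O(k\log(2k)/\delta^2)$ columns that reconstruct each $B_i$ within $(\epsilon_i+\delta)\|B_i\|_1$. The same holds for any list of groups of columns. For total error alone, $\lceil 8k/\delta^2\rceil$ columns suffice. The benchmark may also be a random set of $k$ columns that meets the tolerances in expectation. Against such benchmarks, our per-column bound is optimal up to a factor $O(\log\log k)$, for large $k$ and $\delta\le 1/51$.

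**Keywords and phrases** Column subset selection, $\ell_1$ error, non-negative matrix factorization, LP rounding

## 1 Introduction

A small set of representative columns is an interpretable summary of a data matrix. When the data are histograms, such as word counts or pixel intensities, it is natural to explain each data point as a non-negative combination of the representatives, and to measure the error in $\ell_1$. For a set $S$ of columns of $A$ and a vector $b\ge 0$, write
$$\mathrm{err}_S(b)=\min_{x\ge 0}\|b-A_Sx\|_1 .$$
For a matrix $B$, let $\mathrm{err}_S(B)$ be the sum of the errors of its columns.

The main theorem of Bhaskara and Lattanzi [4, Theorem 4] concerns non-negative $A$ and $B$. If $\mathrm{err}_S(B)\le\epsilon\|B\|_1$ for some $S$ of size $k$, their algorithm finds $O(k\log(1/\delta)/\delta^2)$ columns with error $O(\sqrt{\epsilon+\delta})\|B\|_1$. It needs no incoherence or conditioning assumption, and the output size is independent of the dimensions.

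A bound on total error, however, promises nothing for a given data point. The algorithm may abandon every document on a rare topic, even when $k$ columns would have served all the documents. Work on non-negative matrix factorization (NMF) therefore often asks for a bound on every column [2, 6], and work on fairness asks for a bound on every group [17]. The following problem includes all three requirements.

▶ **Problem 1** (Non-negative CSS with tolerances). *We are given non-negative matrices $A,B$, an integer $k\ge1$, a list $\mathcal G$ of possibly overlapping groups of columns of $B$, and a tolerance $\epsilon_G\ge0$ for each group. Find a set $S$ of at most $k$ columns of $A$ such that $\mathrm{err}_S(B_G)\le\epsilon_G\|B_G\|_1$ for all $G\in\mathcal G$.*

The setting of [4] has a single group containing all the columns. Our main result is a bicriteria algorithm for Problem 1 whose output size is nearly linear in $k$. It is independent of the numbers of rows, columns and groups.

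### Fractional sparse regression

The result rests on a statement about regression with a single target. Scale the columns $a_j$ of $A$ to have unit $\ell_1$ norm, and let $\wedge$ denote the entrywise minimum. For non-negative vectors,
$$\|b-v\|_1=\|b\|_1+\|v\|_1-2\|b\wedge v\|_1. \tag{1}$$
Suppose that column $j$ is selected to a fractional extent $y_j\ge0$. We then allow it to explain at most a $y_j$ fraction of each entry of $b$. This gives the *relaxed error*
$$\mathrm{rel}_y(b)=\min_{x\ge0}\Big\{\|b\|_1+\|x\|_1-2\Big\|\,b\wedge\sum_j\big(x_ja_j\wedge y_jb\big)\Big\|_1\Big\}. \tag{2}$$
Truncating columns at a multiple of the target is an idea from [4]. Here the truncation levels $y_j$ are variables of a linear program. We will show that one small sample from $y$ nearly attains the relaxed error for *all* targets $b\ge0$ at once.

**Further related work.** For a single target that is exactly representable by $k$ columns, Bhaskara, Suresh and Zadimoghaddam [5] obtain error $\delta\|b\|_1$ with $O(k/\delta^3)$ columns. For signed matrices and coefficients, [8, 15, 18] give multiplicative bounds on the total $\ell_1$ error. In particular, Mahankali and Woodruff [15] obtain a bicriteria ratio $\tilde O(\sqrt k)$ for column selection against the best rank-$k$ matrix. Linear programs with selection variables were used for near-separable NMF in [6, 10].

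**Notations.** The matrix $A$ is $n\times N$ and $B$ is $n\times m$. We write $B_i$ for a column, $B_G$ for the submatrix on a set $G$ of columns, and $\|\cdot\|_1$ for the entrywise norm. The probability simplex in $\mathbb R^n$ is $\Delta_n$, and $u_+=\max(u,0)$. The symbol $\log$ denotes the base-two logarithm. An algorithm is *efficient* if it is always correct and runs in expected time polynomial in the input size and $1/\delta$.

### 1.1 Our results

We begin with the regression statement.

▶ **Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $a_1,\dots,a_N\in\Delta_n$, let $k\ge1$ be an integer, let $y\ge0$ satisfy $\sum_jy_j=k$, and let $\delta\in(0,1]$. Form $T$ by drawing $\lceil Ck\log(2k)/\delta^2\rceil$ indices independently from the distribution $y/k$. With probability at least $0.99$,*
$$\mathrm{err}_T(b)\le\mathrm{rel}_y(b)+\delta\|b\|_1\qquad\text{for all }b\in\mathbb R^n_{\ge0}\text{ simultaneously.}$$

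This leads to our main result. We allow the benchmark $S$ to be random. A fixed set, as in Problem 1, is a special case.

▶ **Theorem 3** (Main). *Let $A,B,k,\mathcal G$ and the tolerances $\epsilon_G$ be given as in Problem 1, and let $\delta\in(0,1]$. Suppose there is a random set $S$ of at most $k$ columns of $A$ with $\mathbb E\,\mathrm{err}_S(B_G)\le\epsilon_G\|B_G\|_1$ for all $G\in\mathcal G$. Then an efficient algorithm finds a set $T$ of $O(k\log(2k)/\delta^2)$ columns of $A$ such that*
$$\mathrm{err}_T(B_G)\le(\epsilon_G+\delta)\|B_G\|_1\qquad\text{for all }G\in\mathcal G.$$

With only one group, a much easier argument removes the logarithm.

▶ **Theorem 4.** *Let $A,B$ be non-negative and let $\delta\in(0,1]$. Suppose $\mathbb E\,\mathrm{err}_S(B)\le\epsilon\|B\|_1$ for a random set $S$ of at most $k$ columns of $A$. Then an efficient algorithm finds a set $T$ of at most $\lceil 8k/\delta^2\rceil$ columns with $\mathrm{err}_T(B)\le(\epsilon+\delta)\|B\|_1$.*

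With many groups, almost all of the logarithm is necessary.

▶ **Theorem 5.** *For all sufficiently large $k$ and all $\delta\in(0,1/51]$, there are non-negative matrices $A,B$ and a random set $S$ of at most $k$ columns of $A$ with the following property. If $\mathrm{err}_T(B_i)\le\mathbb E\,\mathrm{err}_S(B_i)+\delta\|B_i\|_1$ for every $i$, then*
$$|T|=\Omega\Big(\frac{k\log k}{\delta^2\log\log k}\Big).$$

Section 2 proves Theorem 2. Section 3 derives the two algorithms, and Section 4 proves the lower bound.

### 1.2 Interpreting the bounds and comparisons to prior work

The table compares the guarantees when the benchmark has relative error $\epsilon$.

| | Columns | Relative error | Holds for |
|---|---|---|---|
| [4, Theorem 4] | $O(k\log(1/\delta)/\delta^2)$ | $O(\sqrt{\epsilon+\delta})$ | the total |
| Theorem 4 | $\lceil 8k/\delta^2\rceil$ | $\epsilon+\delta$ | the total |
| Theorem 3 | $O(k\log(2k)/\delta^2)$ | $\epsilon+\delta$ | every listed column or group on which the benchmark achieves $\epsilon$ |

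In particular, the square-root loss, whose necessity was left open in [4], can be avoided. The main difficulty lies in the last row. A union bound over the columns of $B$ costs a factor of order $\log m$. When a fixed benchmark is exact, one can instead discretize its $k$-dimensional cone, but the resulting bound is quadratic in $k$.

Theorem 3 applies to near-separable NMF. Suppose each column of a non-negative matrix $A$ is within $\ell_1$ distance $\epsilon\le1$ of the corresponding column of a matrix $A^\circ$. Suppose also that the columns of $A^\circ$ lie in $\Delta_n$ and are convex combinations of $k$ anchor columns of $A^\circ$. The noisy anchors reconstruct each column of $A$ within $2\epsilon$. Thus we obtain error $2\epsilon+\delta$ on every column, using $O(k\log(2k)/\delta^2)$ columns. Arora et al. [2] return exactly $k$ columns with error $O(\epsilon/\kappa)$. However, they need each anchor to be $\kappa$-far from the convex hull of the others, and $\epsilon$ to be at most a small multiple of $\kappa^2$. We need no separation.

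Blum, Har-Peled and Raichel [7] give a per-point guarantee in Euclidean space. For a set of diameter one whose hull is $\epsilon$-approximated by $k$ of its points, they obtain error $O(\epsilon^{1/3})$ with $O(k/\epsilon^{2/3})$ points. This uses dimension-free sparse approximation in $\ell_2$, which is false in $\ell_1$. Clarkson's method [9] gives output sizes that grow with the dimension.

As in [4], our error bounds are additive, so they do not supersede multiplicative bounds when the optimum is tiny. Theorem 5 holds regardless of running time, but it uses a random benchmark. It shows that Theorems 2 and 3 are nearly tight as stated. It is not a computational hardness result for a fixed benchmark.

## 2 Sparse regression for all targets at once

In this section we prove Theorem 2. Deleting zero columns and rescaling the others does not change $\mathrm{err}_T$, so we assume throughout that $a_j\in\Delta_n$. Both errors are homogeneous in $b$, so it suffices to treat $b\in\Delta_n$.

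By linear programming duality,
$$\mathrm{err}_T(b)=\max\{\langle\sigma,b\rangle:\ \|\sigma\|_\infty\le1,\ \langle\sigma,a_j\rangle\le0\text{ for all }j\in T\}. \tag{3}$$
A natural plan is to show that any $\sigma$ which is non-positive on the sampled columns is nearly non-positive on most other columns. This is false. If $A$ is a large identity matrix and $y$ is uniform, then $\sigma$ can be $-1$ on the sample and $+1$ elsewhere. We will see that truncation at $b$ repairs the plan, by turning the pair $(b,\sigma)$ into a vector of norm at most one in a Hilbert space.

Fix $b\in\Delta_n$ and a minimizer $x$ in (2). Optimality forces $x_j=0$ whenever $y_j=0$, and we ignore such indices. Put
$$z_j=x_j/y_j,\qquad W=\sum_jy_j\,(z_ja_j\wedge b).$$
Then $\mathrm{rel}_y(b)=1+\|x\|_1-2\|b\wedge W\|_1$. This is non-negative because $\|b\wedge W\|_1\le\min(1,\|x\|_1)$. It is at most $1$, by comparison with $x=0$. Hence
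$$\|W\|_1\le\sum_jy_jz_j=\|x\|_1\le2. \tag{4}$$

▶ **Lemma 6.** *Let $\sigma$ attain the maximum in (3), and let $\tau=\mathbf 1+\sigma\in[0,2]^n$. For $z\ge0$, define $g_j(z)=\langle\tau,za_j\wedge b\rangle-z$. Then $g_j(z)\le0$ for all $j\in T$ and all $z\ge 0$, and*
$$\mathrm{err}_T(b)-\mathrm{rel}_y(b)\le\sum_jy_j\,g_j(z_j).$$

**Proof.** For $j\in T$ we have $g_j(z)\le z\langle\tau,a_j\rangle-z=z\langle\sigma,a_j\rangle\le0$. Next, let $c=b\wedge W$. Since $c\le W$ and $b-c\ge0$,
$$\mathrm{err}_T(b)=\langle\tau,c\rangle+\langle\tau,b-c\rangle-1\le\langle\tau,W\rangle+1-2\|c\|_1=\mathrm{rel}_y(b)+\langle\tau,W\rangle-\|x\|_1 .$$
Finally, $\langle\tau,W\rangle-\|x\|_1=\sum_jy_jg_j(z_j)$. ◀

We must show that if these gains are non-positive on the sample, then they are small on average. We do so in an abstract setting. Let $Z$ be a finite set and $M\ge1$. For $j\in[N]$ and $z\in Z$, let $\theta_{j,z}\ge0$ be a threshold and $\varphi_{j,z}$ a non-zero vector in a real Hilbert space. Assume that
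$$\|\varphi_{j,z}\|\le1,\qquad\sum_{z\in Z}\|\varphi_{j,z}\|^2\le M\quad\text{for every }j .$$
Define the *violation* of index $j$ by a vector $\psi$ as
$$h_j(\psi)=\max_{z\in Z}\big(\langle\psi,\varphi_{j,z}\rangle-\theta_{j,z}\big)_+ .$$
For $\alpha\in(0,1]$, let $\omega(u)=u\min(u,\alpha)$. This loss is quadratic for small violations and linear for large ones.

▶ **Lemma 7** (Unseen violations). *Let $J,J_1,\dots,J_t$ be independent, identically distributed indices, where $t\ge1/\alpha^2$. Put $\Lambda=14+\log(Mt^2\alpha^4)$. With probability at least $1-2^{-9}$ over $J_1,\dots,J_t$, every $\psi$ with $\|\psi\|\le1$ and $h_{J_1}(\psi)=\dots=h_{J_t}(\psi)=0$ satisfies*
$$\mathbb E_J\,\omega(h_J(\psi))\le38\Lambda/t .$$

We deduce the theorem now and prove the lemma in Section 2.1.

**Proof of Theorem 2.** Set $\alpha=\delta/14$ and $t=\lceil2^{14}k\log(2k)/\alpha^2\rceil$. Let
$$Z=\{2^{-l}:0\le l\le\lceil\log t\rceil\},\qquad\rho(z)=\sqrt{z+1/k}.$$
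We work in $L^2([n]\times\mathbb R_{\ge0})$, with counting measure times Lebesgue measure. Define
$$\varphi_{j,z}(r,u)=\frac{\mathbf 1[u\le z\,a_j(r)]}{\rho(z)},\qquad\theta_{j,z}=\frac{z}{2\rho(z)}.$$
We have $\|\varphi_{j,z}\|^2=z/(z+1/k)\le\min(1,kz)$, so we may take $M=2k$. None of these objects depends on a target. Suppose that the event of Lemma 7 holds, with $J$ distributed as $y/k$.

Now take any $b\in\Delta_n$, with $\tau$ and $g_j$ as in Lemma 6. Define
$$\psi(r,u)=\tfrac12\tau_r\,\mathbf 1[u\le b_r].$$
Then $\|\psi\|^2\le\sum_rb_r=1$, and
$$\langle\psi,\varphi_{j,z}\rangle-\theta_{j,z}=\frac{g_j(z)}{2\rho(z)}. \tag{5}$$
Write $h_j=h_j(\psi)$. Lemma 6 gives $h_j=0$ for $j\in T$. Therefore $\sum_jy_j\,\omega(h_j)\le38k\Lambda/t$.

We claim that for every $j$ and every real $z\ge0$,
$$g_j(z)\le\frac1t+4\alpha\Big(z+\frac1k\Big)+\frac{8\,\omega(h_j)}{\alpha}. \tag{6}$$
Since $g_j(z)\le\min(z,2-z)$, this is clear if $z<1/t$ or $z\ge2$. Otherwise choose $z'\in Z$ with $z'\le z<2z'$. The function $g_j$ is concave and vanishes at $0$. Together with (5), this gives
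$$g_j(z)\le\frac z{z'}\,g_j(z')\le4\rho(z)h_j .$$
If $h_j\le\alpha$, then $\rho(z)h_j\le\alpha\rho(z)^2+\omega(h_j)/(4\alpha)$. If $h_j>\alpha$, then $\rho(z)h_j\le2h_j=2\omega(h_j)/\alpha$. In both cases (6) follows.

Combining Lemma 6 with (4) and (6), we obtain
$$\mathrm{err}_T(b)-\mathrm{rel}_y(b)\le\frac kt+12\alpha+\frac{304\,k\Lambda}{t\alpha}.$$
As $t\alpha^2\le2^{15}k^2$, we have $\Lambda\le45+5\log k\le45\log(2k)$. Since $304\cdot45<2^{14}$, the last term is at most $\alpha$. So is the first, and the sum is at most $14\alpha=\delta$. ◀

### 2.1 Analyzing the unseen violations

Lemma 7 is related to optimistic rates for smooth losses [19] and to margin bounds for halfspaces [14]. Nets with a margin are also used to round fractional covers by Alon et al. [1]. Our proof uses two classical tools: double sampling [11], and covers built from perceptron-like updates, as in Zhang [20]. To lose only $\log(2k)$, we charge all scales of violation to a single sequence of updates, and we count the updates without their order.

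▶ **Lemma 8.** *Let $\Phi$ be a finite list of non-zero vectors of norm at most $1$, with $\sum_{\varphi\in\Phi}\|\varphi\|^2\le2tM$. There are sets $\Psi_0=\{0\},\Psi_1,\dots,\Psi_t$ with*
$$|\Psi_s|\le(2^9Mt^2/s^2)^s\qquad(1\le s\le t)$$
*and the following property. For every $\psi$ of norm at most $1$, there are $\psi_s\in\Psi_s$ whose errors $\gamma_s=\max_{\varphi\in\Phi}|\langle\psi-\psi_s,\varphi\rangle|$ satisfy $\sum_{s=0}^t\gamma_s^2\le4$.*

**Proof.** A *step of length $\lambda$* is a vector $\pm\lambda\varphi/\|\varphi\|$, where $\varphi\in\Phi$, $\lambda\in\{1,\frac12,\frac14,\dots\}$, and $\lambda\|\varphi\|>1/(2\sqrt t)$. Let $\Psi_s$ consist of all sums of at most $s$ steps whose squared lengths total at most $1$. Steps may repeat.

*Approximation.* Start from $\psi_0=0$. If $\gamma_s<1/\sqrt t$, set $\psi_{s+1}=\psi_s$. Otherwise let $\varphi$ attain $\gamma_s$, and put $\beta=\gamma_s/\|\varphi\|$. Inductively, $\gamma_s\le\beta\le\|\psi-\psi_s\|\le1$. Choose a power of two $\lambda\in(\beta/2,\beta]$. Then $\lambda\|\varphi\|>\gamma_s/2\ge1/(2\sqrt t)$, so the corresponding steps are allowed. Add to $\psi_s$ the one whose sign agrees with $\langle\psi-\psi_s,\varphi\rangle$. This decreases $\|\psi-\psi_s\|^2$ by
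$$2\lambda\beta-\lambda^2\ge\max\big(\lambda^2,\tfrac34\gamma_s^2\big).$$
The total decrease is at most $1$. Thus $\psi_s\in\Psi_s$, and the terms with $\gamma_s\ge1/\sqrt t$ contribute at most $4/3$ to $\sum_s\gamma_s^2$. The other terms contribute at most $(t+1)/t\le2$.

*Counting.* Summing a geometric series for each $\varphi$ and each sign gives
$$\sum_{\text{steps}}\lambda^{-2}\le\sum_{\varphi\in\Phi}2\cdot\tfrac43\cdot4t\|\varphi\|^2\le P:=22Mt^2 .$$
Fix $1\le s\le t$ and let $c=s^2/(2P)\le1$. Give a step of length $\lambda$ the weight $w=c/(s\lambda^2)$. These weights sum to at most $s/2$. Each is at most $1/2$, because $\lambda^{-2}<4t$.

Give a multiset of steps the product of its weights. The total weight of all finite multisets is
$$\prod_{\text{steps}}(1-w)^{-1}\le e^{2\sum w}\le e^s .$$
A multiset that defines an element of $\Psi_s$ satisfies $\prod(s\lambda^2)\le e^{s\sum\lambda^2}\le e^s$, so its weight is at least $(c/e)^s$. Hence $|\Psi_s|\le(e^2/c)^s\le(2^9Mt^2/s^2)^s$. ◀

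**Proof of Lemma 7.** Fix a list of indices $j_1,\dots,j_{2t}$, and choose a uniformly random set $H$ of $t$ positions. We first show that, with probability at least $1-2^{-10}$, every $\psi$ of norm at most $1$ that has no violation at the positions in $H$ satisfies
$$\sum_{i=1}^{2t}\omega(h_{j_i}(\psi))\le19\Lambda. \tag{7}$$

Apply Lemma 8 to the list of all $\varphi_{j_i,z}$. For $0\le s\le t$, put
$$\Lambda_s=\Big\lceil\log\frac{2^{13}Mt^2}{(s+1)^2}\Big\rceil,\qquad\ell_s=\Lambda_0+\dots+\Lambda_s .$$
The $\Lambda_s$ are non-increasing and at least $11$. Thus $\ell_s\ge(s+1)\Lambda_s$ and $\ell_t>2t$. Lemma 8 gives $|\Psi_s|\le4^{-s}2^{s\Lambda_s}$.

For each $s$ with $\ell_s\le2t$ and each $\chi\in\Psi_s$, consider the $\ell_s$ positions where $h_{j_i}(\chi)$ is largest, breaking ties by position. The probability that $H$ misses them is at most $2^{-\ell_s}$. So $H$ meets all of these sets, except with probability at most
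$$\sum_s|\Psi_s|2^{-\ell_s}\le2^{-11}\sum_s4^{-s}\le2^{-10}.$$

Suppose it does, and let $\psi$ have norm at most $1$ and no violation on $H$. At every position, the violations of $\psi$ and $\psi_s$ differ by at most $\gamma_s$. One of the top $\ell_s$ positions for $\psi_s$ lies in $H$, and there the violation of $\psi_s$ is at most $\gamma_s$. Outside the top $\ell_s$ positions, the violation of $\psi_s$ is therefore at most $\gamma_s$, and that of $\psi$ is at most $2\gamma_s$. We conclude that *at most $\ell_s$ positions have $h_{j_i}(\psi)>2\gamma_s$*. This is also trivially true if $\ell_s>2t$.

Sort the $2t$ violations of $\psi$ in decreasing order. Cut them into consecutive blocks of sizes $\Lambda_0,\Lambda_1,\dots$, the last possibly incomplete. The values in block $s$ are at most $v_s$, where $v_0=1$ and $v_s=2\gamma_{s-1}$ for $1\le s\le t$. We have $\sum_sv_s^2\le17$, and
$$\Lambda_s\le\Lambda+2e_s,\qquad\text{where }e_s=\Big(\log\frac1{\alpha^2(s+1)}\Big)_+ .$$
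Moreover,
$$\sum_se_s^2\le\int_0^{1/\alpha^2}\log^2\frac1{\alpha^2u}\,du=\frac{2}{\alpha^2\ln^22}.$$
The function $\omega$ is non-decreasing, with $\omega(v)\le v^2$ and $\omega(v)\le\alpha v$. By Cauchy–Schwarz, the left side of (7) is at most
$$\sum_s\Lambda_s\,\omega(v_s)\le\Lambda\sum_sv_s^2+2\alpha\sum_se_sv_s\le17\Lambda+\frac{2\sqrt{34}}{\ln2}\le19\Lambda,$$
where we used $\Lambda\ge14$. This proves (7).

Now let $p$ be the probability that the conclusion of the lemma fails. For each failing sample, fix a witness $\psi$, and draw $t$ fresh indices. Their total loss is a sum of independent $[0,1]$ variables with mean $\mu>38\Lambda$ and variance at most $\mu$. By Chebyshev's inequality, it exceeds $19\Lambda$ with probability at least $1-4/\mu\ge1/2$.

The two samples can equally be generated by drawing $2t$ independent indices and splitting them uniformly at random. By (7), $p/2\le2^{-10}$. ◀

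## 3 Column subset selection

We now turn to matrices.

### Outline of the approach

The columns of $B$ interact only through the selection vector $y$. We find one $y$ that meets all the tolerances in the relaxed sense, and then sample from it. Theorem 2 covers all targets at once, so no union bound over columns or groups is needed.

### 3.1 Computing the fractional selection

▶ **Lemma 9.** *The quantity $\mathrm{rel}_y(b)$ is the value of a linear program of size $O(nN)$ whose constraints are jointly linear in its variables and in $y$. For every random set $S$ of at most $k$ columns, there is $y\ge0$ with $\sum_jy_j=k$ such that $\mathrm{rel}_y(b)\le\mathbb E\,\mathrm{err}_S(b)$ for all $b\ge0$.*

**Proof.** The program has non-negative variables $x\in\mathbb R^N$ and $c,w_1,\dots,w_N\in\mathbb R^n$:
$$\begin{aligned}\text{minimize}\quad&\|b\|_1+\textstyle\sum_jx_j-2\sum_rc_r\\ \text{subject to}\quad&w_j\le x_ja_j,\quad w_j\le y_jb\qquad\text{for all }j,\\&c\le b,\quad c\le\textstyle\sum_jw_j .\end{aligned}$$
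For fixed $x$, making the $w_j$ and $c$ as large as possible gives (2). It follows that $\mathrm{rel}_y(b)$ is convex and non-increasing in $y$.

If $x\ge0$ is supported on a set $S$, then
$$b\wedge\sum_{j\in S}(x_ja_j\wedge b)=b\wedge Ax,\qquad\|Ax\|_1=\|x\|_1.$$
By (1), $\mathrm{rel}_{\mathbf 1_S}(b)\le\mathrm{err}_S(b)$. For a random $S$, take $y=\mathbb E\,\mathbf 1_S$ and use convexity. Finally, increase $y$ until its sum is $k$. ◀

### 3.2 Rounding

> **Algorithm 1** Relax-and-Sample
> 1. Find $y\ge0$ with $\sum_jy_j=k$ and $\sum_{i\in G}\mathrm{rel}_y(B_i)\le\epsilon_G\|B_G\|_1$ for all $G\in\mathcal G$.
> 2. Draw $T$ from $y/k$ as in Theorem 2.
> 3. If $\mathrm{err}_T(B_G)\le(\epsilon_G+\delta)\|B_G\|_1$ for all $G\in\mathcal G$, return $T$. Otherwise go to step 2.

**Proof of Theorem 3.** Step 1 is a linear program of polynomial size. It has a shared vector $y$ and one copy of $(x,c,w)$ for each column of $B$. By Lemma 9, it is feasible.

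By Theorem 2, with probability at least $0.99$ we have $\mathrm{err}_T(B_i)\le\mathrm{rel}_y(B_i)+\delta\|B_i\|_1$ for every $i$. Summing over each group shows that step 3 then accepts. That step solves one linear program per column, which also supplies the non-negative coefficients. The expected number of trials is less than two. ◀

If all groups share an unknown tolerance $\epsilon$, we can minimize $\epsilon$ in step 1. In particular, we can compete with the smallest achievable worst-column relative error without knowing its value.

For total error, an expectation bound is enough. We obtain it by applying Maurey's sampling argument to the truncated columns.

**Proof of Theorem 4.** Assume $\|B\|_1=1$. Choose $y\ge0$ of sum $k$ to minimize $\sum_i\mathrm{rel}_y(B_i)$. By Lemma 9, the minimum $\epsilon'$ lies in $[0,\min(\epsilon,1)]$. Form $T$ from $t=\lceil8k/\delta^2\rceil$ independent draws $J_1,\dots,J_t$ from $y/k$.

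Fix $b\in\Delta_n$, with $x,z_j,W$ as in Section 2. Put
$$V=\frac kt\sum_{l=1}^tz_{J_l}a_{J_l},\qquad\widehat W=\frac kt\sum_{l=1}^t(z_{J_l}a_{J_l}\wedge b).$$
Then $V\ge\widehat W$, $\mathbb E\|V\|_1=\|x\|_1$, and $\mathbb E\widehat W=W$. Truncation at $b$ gives $\mathrm{Var}(\widehat W_r)\le kb_rW_r/t$. By (1),
$$\mathrm{err}_T(b)\le\|b-V\|_1\le1+\|V\|_1-2\|b\wedge W\|_1+2\|(W-\widehat W)_+\|_1 .$$
Since $W-\widehat W$ has mean zero, the last term has expectation $\mathbb E\|W-\widehat W\|_1$. Cauchy–Schwarz and (4) now yield
$$\mathbb E\,\mathrm{err}_T(b)\le\mathrm{rel}_y(b)+\sum_r\sqrt{kb_rW_r/t}\le\mathrm{rel}_y(b)+\sqrt{2k/t}.$$
Rescaling and summing over the columns gives $\mathbb E\,\mathrm{err}_T(B)\le\epsilon'+\delta/2$. By Markov's inequality, $\mathrm{err}_T(B)\le\epsilon'+\delta$ with probability at least $\delta/4$. We repeat until this happens. ◀

## 4 A nearly matching lower bound

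To prove Theorem 5, we build a covering problem whose integral solutions are much larger than its fractional ones, and then realize it in $\ell_1$. Logarithmic gaps of this kind are known for geometric $\epsilon$-nets [13, 16]. For our purpose, the incidence relation must also have a constant Euclidean margin. We use restrictions of linear maps, as in Grassmann tests [12], and a discrepancy argument in the style of cylinder intersections [3].

### 4.1 The covering problem

Let $L\ge2$, and put
$$d=2^L-1,\qquad q=32\cdot2^L,\qquad Q=2^{q(L-1)}.$$
Let $U_1,\dots,U_d$ be the linear hyperplanes of $\mathbb F_2^L$. A *point* is a linear map $f:\mathbb F_2^L\to\mathbb F_2^q$. A *view of type $i$* is a linear map $U_i\to\mathbb F_2^q$, and it *matches* $f$ if it equals $f|_{U_i}$. There are $Q$ views of each type.

We will declare some views *active*. A point is *rich* if at least $d/4$ active views match it.

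▶ **Lemma 10.** *The active views can be chosen so that, for every family $\mathcal C$ of at most $dQ/16$ active views, some rich point is matched by no member of $\mathcal C$.*

**Proof.** Make each view active independently with probability $1/2$. Let $\eta=2^{-q/8}=2^{-4d-4}$. An *$i$-test* is a function of the form
$$\chi(f)=\prod_{i'\ne i}\chi_{i'}(f|_{U_{i'}}),$$
where the $\chi_{i'}$ are arbitrary $\{0,1\}$-valued functions. We first show that, with positive probability, every $i$ and every $i$-test $\chi$ satisfy
$$\Big|\mathbb E_f\Big[\big(\mathbf 1[f|_{U_i}\text{ is active}]-\tfrac12\big)\chi(f)\Big]\Big|\le\eta, \tag{8}$$
where $f$ is a uniformly random point.

Fix $i$. Let $w_1,\dots,w_q$ list the vectors outside $U_i$, each equally often. Write $f=(f_1,\dots,f_q)$, and partition the points into $2^q$ *slices* according to the bits $f_a(w_a)$, $a\in[q]$. On each slice, restriction to $U_i$ is a bijection onto the views of type $i$.

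For $i'\ne i$, exactly half of the $w_a$ lie in $U_{i'}$. For each such $a$, the slice prescribes the value of $f_a|_{U_{i'}}$ at a non-zero vector. Hence at most $Q2^{-q/2}$ views of type $i'$ occur on the slice. The $i$-tests therefore induce at most $2^{dQ2^{-q/2}}\le2^{\eta^2Q}$ distinct functions on it.

For one such function, Hoeffding's inequality shows that the average in (8), taken over the slice, exceeds $\eta$ in absolute value with probability at most $2e^{-2\eta^2Q}$. A union bound over types, slices and functions gives failure probability at most $2d\,2^qe^{-\eta^2Q}$. This is less than $1$, because $\eta^2Q\ge2^{3q/4}$. Averaging over the slices proves (8). Fix a choice of active views satisfying it.

Given $\mathcal C$, call a view *free* if it is active and not in $\mathcal C$. By (8) with $\chi=1$, the expected number of free views matching a random point is at least $d(\frac12-\eta)-\frac d{16}\ge\frac{3d}8$. So at least $d/4$ free views match with probability at least $1/8$. Consequently there is $I\subseteq[d]$ with $|I|\ge d/4$ and
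$$\Pr_f\big[f|_{U_i}\text{ is free for all }i\in I\big]\ge2^{-d-3}.$$

For each $i\notin I$ in turn, add the requirement that $f|_{U_i}$ be inactive. The indicator of the event imposed so far is an $i$-test. By (8), if its probability was $p$, the new probability is at least $p/2-\eta$. The final probability is at least $2^{-2d-3}-2\eta>0$. Any point in the final event is rich, and all of its active matching views are free. ◀

### 4.2 Realizing the problem in $\ell_1$

**Proof of Theorem 5.** Choose the largest $L$ for which $Q\le k$. For large $k$ we have $2\le L\le\log\log k$ and $\log k<64L(d+1)$. Thus $d=\Omega(\log k/\log\log k)$. Fix the active views given by Lemma 10.

*A constant margin.* Represent each view and each point by the indicator of its graph in $\mathbb F_2^L\times\mathbb F_2^q$, scaled to unit Euclidean norm. A matching pair has inner product $1/\sqrt2$. Distinct linear maps on $U_i$ agree on at most half of $U_i$, so a non-matching pair has inner product at most $\theta=1/(2\sqrt2)$.

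Append a coordinate $\sqrt\theta$ to the views and $-\sqrt\theta$ to the points, and normalize again. This gives unit vectors $u_p$ for views $p$ and $v_f$ for points $f$, with
$$\langle u_p,v_f\rangle=\frac{\theta}{1+\theta}>\frac14\ \text{ if $p$ matches $f$},\qquad\langle u_p,v_f\rangle\le0\ \text{ otherwise}.$$

*The dependence on $\delta$.* We combine disjoint copies, a standard device in lower bounds for nets [13]. Let $R=\lfloor(51\delta)^{-2}\rfloor\ge1$, and place $2R$ copies of the construction in orthogonal subspaces. The *dictionary vectors* are the $u_p$ for all active views in all copies. A *target vector* is obtained by choosing $R$ copies and one rich point in each, and dividing the sum of their vectors $v_f$ by $\sqrt R$.

A dictionary vector *serves* a target if its view matches a point chosen in its own copy. Their inner product is then at least $1/(4\sqrt R)$. Otherwise it is at most $0$.

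*Non-negative columns.* Let $\xi$ be a standard Gaussian vector. Partition its range into finitely many cells according to the signs of $\langle\xi,u\rangle$, over all dictionary and target vectors $u$. The cells of positive probability are our rows. Let $\pi_u\in\Delta_n$ be the distribution of the cell of $\xi$, conditioned on $\langle\xi,u\rangle>0$. The dictionary vectors give the columns of $A$, and the target vectors give those of $B$.

A random hyperplane separates unit vectors $u,v$ with probability $\arccos\langle u,v\rangle/\pi$. Therefore
$$\|\pi_u-\pi_v\|_1=1-\tfrac2\pi\arcsin\langle u,v\rangle,\qquad\pi_u(\operatorname{supp}\pi_v)=\tfrac12+\tfrac1\pi\arcsin\langle u,v\rangle. \tag{9}$$

To form $S$, choose a copy and a type uniformly at random, and take all active views of that type in that copy. Then $|S|\le Q$. For each target $v$, some member of $S$ serves $v$ with probability at least $\frac12\cdot\frac14$. The error never exceeds $1$, so (9) gives
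$$\mathbb E\,\mathrm{err}_S(\pi_v)\le1-\frac18\cdot\frac2\pi\cdot\frac1{4\sqrt R}<1-\delta .$$

Suppose no member of $T$ serves $v$. Let $\sigma$ be $+1$ on $\operatorname{supp}\pi_v$ and $-1$ elsewhere. By (9), $\sigma$ is feasible in (3), so $\mathrm{err}_T(\pi_v)=1$. Thus a set $T$ with the required guarantee must serve every target.

If $R$ of the copies each contained at most $dQ/16$ members of $T$, Lemma 10 would supply an unmatched rich point in each. These points would form an unserved target. Hence $|T|\ge RdQ/16$.

Finally, take block-diagonal matrices with $\lfloor k/Q\rfloor$ copies of $A$ and of $B$, and repeat $S$ in every block. Columns from other blocks cannot reduce the error of a target. The benchmark has at most $k$ columns, while
$$|T|\ge\Big\lfloor\frac kQ\Big\rfloor\frac{RdQ}{16}\ge\frac{kRd}{32}=\Omega\Big(\frac{k\log k}{\delta^2\log\log k}\Big).\qquad◀$$

## 5 Conclusion

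For non-negative column selection, an additive $\ell_1$ guarantee can be enforced on every column with $O(k\log(2k)/\delta^2)$ columns, whatever the size of the matrices. This is only a logarithmic factor in $k$ more than our bound for total error. The reason is that a dual certificate, once truncated at its target, is a bounded vector in a Hilbert space.

Against random benchmarks, a factor $\log\log k$ remains between our upper and lower bounds. It would also be useful to replace the general linear program by a nearly linear-time procedure.
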